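# Near-Linear Size Formulations for Minimum Connectivity Interdiction with a Fixed Budget or Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The critical node problem asks for at most $k$ nodes whose deletion from an undirected graph leaves the fewest connected pairs. Pavlikov (2018) proved that, on a connected graph with $n$ nodes and $m$ edges, a formulation with $O(nm)$ constraints attains the linear programming bound of the exponential path formulation. We construct an exact formulation of size $(2t)^{O(t)}n\log^3 n$ whose bound is at least as strong at every fractional deletion vector. Here $t$ is the smaller of $k$ and one plus the treewidth. For a fixed budget on arbitrary graphs, and for an arbitrary budget on graphs of bounded treewidth, the size thus falls from $O(nm)$ to $O(n\log^3 n)$, which is optimal up to the logarithmic factor. A second, elementary formulation has the same strength guarantee and size $O(n\min\{m,kn\})$ for every connected graph and every budget.

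**Keywords:** critical nodes, network interdiction, extended formulations, linear relaxation

## 1. Introduction

Throughout, $G=(V,E)$ is a connected undirected graph with $n\ge2$ nodes and $m$ edges, $d(i)$ is the degree of node $i$, and the budget $k$ is an integer with $1\le k\le n$. An *attack* is a set $B\subseteq V$ with $|B|\le k$, and $x$ denotes its incidence vector. Put $u_{ij}=u_{ji}=1$ if $i$ and $j$ lie in the same component of $G-B$, and $u_{ij}=0$ otherwise. The symbol $u_{ii}$ always abbreviates $1-x_i$. The minimum pairwise connectivity interdiction problem, or critical node problem (Arulselvan et al., 2009), asks for an attack that minimizes

$$F_1(B)=\sum_{i<j}u_{ij}.$$

Write $x(P)$ for the sum of $x$ over the nodes of a path $P$, ends included, and let $\Delta=\{x\in[0,1]^V:\sum_i x_i\le k\}$. The path formulation (see Di Summa et al., 2012) minimizes $\sum_{i<j}u_{ij}$ over binary $x\in\Delta$ subject to

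$$u_{ij}\ge0,\qquad u_{ij}\ge 1-x(P)\quad\text{for every path }P\text{ between }i\text{ and }j. \tag{1.1}$$

For a given $x\in\Delta$, the least objective value allowed by (1.1) is

$$f(x)=\sum_{i<j}\ \max_{P\text{ from }i\text{ to }j}\,\bigl(1-x(P)\bigr)^+, \tag{1.2}$$

where $a^+=\max\{a,0\}$. We ask how small a formulation can be without losing any of this strength.

Consider a linear system in $x$, an objective variable $z$ and further continuous variables, which includes the condition $x\in\Delta$. Its *size* is the total number of variables, constraints and nonzero coefficients. We call the system *path-dominating* if

1. for every attack $B$, it has a solution in which $x$ is the incidence vector of $B$ and $z=F_1(B)$;
2. every solution satisfies $z\ge f(x)$.

Since $f$ agrees with $F_1$ at binary points, minimizing $z$ over such a system with $x$ binary solves the problem exactly. Its linear relaxation is at least as strong as that of (1.1). This remains true after branching on $x$, adding other constraints on $x$, or adding node costs to the objective.

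Table 1 compares the known path-dominating formulations with ours. To our knowledge, all earlier ones have a variable for essentially every pair of nodes, and so have at least quadratic size. Our main result removes this barrier when the budget or the treewidth $\operatorname{tw}(G)$ is small.

| Formulation | Size | Relaxation at $x$ |
|---|---|---|
| Path formulation (1.1) | exponential | $f(x)$ |
| **P2** (Pavlikov, 2018) | $O(nm)$ | $f(x)$ |
| **P3** (Proposition 3.1) | $O(n\min\{m,kn\})$ | at least $f(x)$ |
| **P4** (Proposition 3.4) | $(2t)^{O(t)}n\log^3n$ | at least $f(x)$ |

*Table 1: Path-dominating formulations, with $t=\min\{k,\operatorname{tw}(G)+1\}$.*

Section 2 discusses earlier formulations and the tools we borrow. Section 3 gives the new formulations and the proofs. Section 4 treats two other objectives, and Section 5 lists what remains open.

## 2. Known Smaller Sized Formulations

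Triangular inequalities (Oosten et al., 2007) lead to the model of Arulselvan et al. (2009), which has $O(n^3)$ constraints. We use them in the form

$$u_{ij}\ge u_{ih}+u_{hj}-u_{hh}. \tag{2.1}$$

This holds under every attack for all nodes $i,j,h$, distinct or not, because the right side is positive only when both $i$ and $j$ are connected to $h$.

The sparse metric technique of Dinh and Thai (2011, 2015) keeps triangular inequalities only for nodes $h$ in a set that separates $i$ from $j$, such as the neighborhood of $i$. This leaves $O(nm)$ constraints. Veremyev et al. (2014a) average the constraints of each pair and obtain $O(n^2)$ constraints, at the price of binary pair variables and a weaker relaxation.

The closest work to ours is Pavlikov (2018). For nonadjacent $i$ and $j$, his formulation **P2** imposes $u_{ij}\ge u_{hj}-x_i$ only for those neighbors $h$ of $i$ that reach $j$ while avoiding $i$ and its other neighbors. His Proposition 3.1 shows that **P2** and (1.1) have the same relaxation value, and its proof does so for each fixed $x$. He also fixes $x_i=0$ at nodes of degree one, a restriction that can be added to any path-dominating system.

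Salemi and Buchanan (2022) compare formulations of a distance-based variant, and Nguyen et al. (2017) describe the metric polytope with $O(nm)$ inequalities. The critical node problem is W[1]-hard even when parameterized by budget and treewidth together (see Knop et al., 2026). One therefore cannot expect to obtain the size bound of **P4** by writing a dynamic program for the problem as a linear program.

Several of our tools come from other areas.

- Summing pairwise distances by recursive separation is used by Cabello and Knauer (2009).
- The combination of unbreakable sets with color coding (Alon et al., 1995) follows Chitnis et al. (2016) and Cygan et al. (2021). Pilipczuk et al. (2022) use unbreakable decompositions to answer connectivity queries under node failures.
- The linear relaxation of a sorting network is due to Goemans (2015); see also Kaibel and Pashkovich (2011).

What is new here is a linear system that counts connected pairs without listing them and preserves the bound (1.2) at fractional points.

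## 3. Contributions of the Present Paper

### 3.1. A Formulation That Uses the Budget

Call a pair of distinct nodes $i,j$ *separable* if some set of at most $k$ nodes of $V\setminus\{i,j\}$ meets every path between them. In that case fix a smallest such set $S_{ij}$. The neighborhood of either node separates the pair, so $|S_{ij}|\le\min\{k,d(i),d(j)\}$. The following is a budget-aware version of the sparse metric technique.

**P3:** $x\in\Delta$, $u\ge0$, $z=\sum_{i<j}u_{ij}$, and

$$u_{ij}\ge 1-x_i-x_j\qquad\text{if }\{i,j\}\text{ is not separable}, \tag{3.1}$$

$$u_{ij}\ge u_{is}+u_{sj}-u_{ss}\qquad\text{if }\{i,j\}\text{ is separable and } s\in S_{ij}. \tag{3.2}$$

For an example, take the complete bipartite graph with sides of sizes $k+1$ and $n-k-1\ge k+1$. Setting $x_i=k/(k+1)$ on the first side shows that the path bound is at most $\binom n2/(k+1)$. No pair is separable, so the bound of **P3** is at least $\binom n2-k(n-1)$. The ratio of the bound of **P3** to the path bound is thus at least $(k+1)(1-2k/n)$.

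**Proposition 3.1.** *Formulation **P3** is path-dominating and has size $O(n\min\{m,kn\})$.*

*Proof.* Under an attack, (3.1) holds by the definition of separability, and (3.2) is a case of (2.1).

For an arbitrary solution we prove (1.1) by induction on the length of $P$. If the ends $i,j$ of $P$ are not separable, use (3.1) and $x\ge0$. Otherwise $P$ has an interior node $s\in S_{ij}$. Writing $P[a,b]$ for the subpath between $a$ and $b$, we get

$$u_{ij}\ge \bigl(1-x(P[i,s])\bigr)+\bigl(1-x(P[s,j])\bigr)-(1-x_s)=1-x(P). \tag{3.3}$$

Finally, each pair $\{i,j\}$ has at most $\min\{k,d(i),d(j)\}$ constraints (3.1)–(3.2). Summing over the pairs gives the size bound. ∎

### 3.2. Grouping the Pairs

To go below quadratic size, we partition the pairs into products $A\times A'$ and sum over each product with sorting networks.

Fix a tree decomposition of $G$ whose bags have at most $\omega$ nodes, and put $t=\min\{k,\omega\}$. The trivial decomposition has $\omega=n$, and an optimal one has $\omega=\operatorname{tw}(G)+1$. We distinguish two cases:

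- in the *budget case*, $k<\omega$ and we put $q=3k$;
- in the *width case*, $\omega\le k$ and we put $q=\omega$.

In both cases $2\le q\le3t$.

Given a set $X\subseteq V$, define the *port set* $\Pi(v)$ of a node $v$ as follows. If $v\in X$, then $\Pi(v)=\{v\}$. Otherwise $\Pi(v)$ is the set of nodes of $X$ adjacent to the component of $G-X$ that contains $v$. Two distinct nodes of $X$ are *linked* if they are joined by a path with no interior node in $X$. A node of $X$ is *light* if it is linked to at most $q^2$ nodes.

**Lemma 3.2.** *There is a list of triples $(A,A',X)$ of node sets, called blocks, with $A$ and $A'$ disjoint and nonempty, that has the following properties.*

*Every pair of distinct nodes has one node in $A$ and the other in $A'$ for exactly one block. Every node lies in $A\cup A'$ for $O(\log n)$ blocks. In each block, every path from $A$ to $A'$ meets $X$, and all port sets have at most $q$ nodes.*

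*For each block and each attack $B$ there is a set $L\subseteq V$, whose complement is empty or is a component of $G-B$, such that*

*(a) $|L\cap X|\le q$;*

*(b) every node of $(L\cap X)\setminus B$ is light;*

*(c) the nodes of $L$ have at most $2^{q+1}$ different port sets.*

*Proof.* A *separation* is a pair $(V_1,V_2)$ with $V_1\cup V_2=V$ and no edge between $V_1\setminus V_2$ and $V_2\setminus V_1$. Theorem 1.2 of Cygan et al. (2021) provides, in time $2^{O(k\log k)}n^{O(1)}$, a tree decomposition in which adjacent bags share at most $k$ nodes and every bag $X$ satisfies

$$\min\{|V_1\cap X|,|V_2\cap X|\}\le k\quad\text{for every separation with }|V_1\cap V_2|\le k. \tag{3.4}$$

We use this decomposition in the budget case, and the given one in the width case.

*The blocks.* Let $U\subseteq V$ with $|U|\ge2$. For some bag $X$, every component of $G-X$ contains at most $|U|/2$ nodes of $U$. Otherwise, let each bag point to the adjacent bag in the direction of its offending component. Some two adjacent bags then point to each other. Their offending components are disjoint, which is impossible.

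Split $U$ into its intersections with the components of $G-X$ and the single nodes of $U\cap X$. Each part has at most $|U|/2$ nodes. If some part has at least $|U|/3$ nodes, let $A$ be that part. Otherwise collect parts into $A$ until it first has at least $|U|/3$ nodes. Then $A$ and $A'=U\setminus A$ each have at most $2|U|/3$ nodes, and every path between them meets $X$. Record $(A,A',X)$ and recurse on $A$ and on $A'$. Starting from $U=V$, this covers each pair once and has depth $O(\log n)$.

In the width case $|X|\le q$, so the remaining claims hold with $L=V$. Assume now the budget case. The neighbors of a component of $G-X$ lie in the intersection of $X$ with one adjacent bag. Hence all port sets have at most $k$ nodes.

*Property (a).* If $|X|\le3k$, take $L=V$. Otherwise let $k'=|B\cap X|$. We claim that some component $K$ of $G-B$ has $|K\cap X|+k'>k$. If not, collect components until their union $W$ first satisfies $|W\cap X|+k'>k$. Then $|W\cap X|\le2k$, so $|X\setminus W|>k$, and the separation $(W\cup B,V\setminus W)$ violates (3.4). This proves the claim. Applying (3.4) to $(K\cup B,V\setminus K)$ gives $|X\setminus K|\le k$, and we take $L=V\setminus K$.

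*Property (b).* Let $h\in(L\cap X)\setminus B$ be linked to $h'\notin L$. These two nodes lie in different components of $G-B$, so the interior of the linking path meets $B$. Thus $h'$ is adjacent to one of the at most $k$ components of $G-X$ that meet $B$. There are at most $k^2$ such nodes $h'$. Hence $h$ is linked to at most $q+k^2\le q^2$ nodes.

*Property (c).* A component of $G-X$ that avoids $B$ and has a neighbor outside $L$ lies entirely outside $L$. So each $v\in L$ either has $\Pi(v)\subseteq L\cap X$ or lies in a component of $G-X$ that meets $B$. This leaves at most $2^q+k\le 2^{q+1}$ port sets. ∎

The next lemma sums $n_1n_2$ terms with a system whose size is nearly linear in $n_1+n_2$.

**Lemma 3.3.** *For $\alpha\in\mathbb R^{n_1}$ and $\beta\in\mathbb R^{n_2}$, with $n_1,n_2\ge1$, let $\Psi(\alpha,\beta)=\sum_{i,j}(\alpha_i-\beta_j)^+$. The set $\{(\alpha,\beta,y):y\ge\Psi(\alpha,\beta)\}$ is the projection of a linear system of size $O((n_1+n_2)\log(n_1+n_2))$.*

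*Proof.* There are sorting networks on $r$ inputs with $O(r\log r)$ comparators, constructible in polynomial time (Ajtai et al., 1983). Following Goemans (2015), replace a comparator with inputs $a,b$, lower output $a'$ and upper output $b'$ by the constraints

$$a'+b'=a+b,\qquad a'\le a,\qquad a'\le b.$$

These make $(a,b)$ a convex combination of $(a',b')$ and $(b',a')$. Write $\xi\to\xi'$ for the resulting system with input $\xi$ and output $\xi'$, together with the requirement that $\xi'$ be nondecreasing. The sorted copy of $\xi$ is a feasible output. For every feasible output $\xi'$, the vector $\xi$ is a convex combination of permutations of $\xi'$.

For $\xi\in\mathbb R^r$ let $D(\xi)=\sum_{a<b}|\xi_a-\xi_b|$. On nondecreasing vectors, $D$ equals the linear function $\Lambda(\xi)=\sum_a(2a-r-1)\xi_a$. With $(\alpha,\beta)$ denoting concatenation,

$$2\Psi(\alpha,\beta)=D(\alpha,\beta)-D(\alpha)-D(\beta)+n_2\sum_i\alpha_i-n_1\sum_j\beta_j.$$

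Impose $\alpha\to\alpha'$, $\beta\to\beta'$, $(\alpha',\beta')\to\delta$, and

$$2y\ge\Lambda(\delta)-\Lambda(\alpha')-\Lambda(\beta')+n_2\sum_i\alpha'_i-n_1\sum_j\beta'_j.$$

If $y\ge\Psi(\alpha,\beta)$, exact sorting gives a solution.

Conversely, $D$ is convex and symmetric, so every solution has $\Lambda(\delta)=D(\delta)\ge D(\alpha',\beta')$. Hence $y\ge\Psi(\alpha',\beta')$. The function $\Psi$ is convex and symmetric in each of its two arguments, so $\Psi(\alpha',\beta')\ge\Psi(\alpha,\beta')\ge\Psi(\alpha,\beta)$. ∎

### 3.3. A Formulation of Near-Linear Size

The variables $x$, $z$ and $u$ are shared by all blocks, and $u_{ij}$ will exist only for selected pairs. Every other variable and set belongs to one block $(A,A',X)$, which we omit from the notation.

With each variable we give its *intended value* under an attack $B$. For $x$ and $u$ these are the values in Section 1, and for $z$ it is $F_1(B)$. Intended values are used only in the proof. The constraints do not depend on $B$.

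**Lost nodes.** Fix a set $L$ as in Lemma 3.2 for each attack, and call its nodes *lost*. Note that $B\subseteq L$. Let $\ell_a$ be the indicator of $a\in L$, and let $*$ be a new symbol. Let $\mathcal T$ consist of the set $L\cup\{*\}$ and the components of $G-B$ contained in $L$. Write $w(a,b)$ for the number of members of $\mathcal T$ that contain both $a$ and $b$.

For all $a,b\in V$, distinct or not,

$$u_{ab}=1-\ell_a-\ell_b+w(a,b). \tag{3.5}$$

Indeed, if both nodes are lost, then $w(a,b)=1+u_{ab}$. Otherwise $w(a,b)=0$, and the two nodes are connected exactly when neither is lost. In particular, $w(h,h)=2\ell_h-x_h$ for $h\in V$. We also have $w(a,*)=\ell_a$ and $w(*,*)=1$. Inclusion–exclusion among the members of $\mathcal T$ that contain $h$ gives

$$w(i,j)\ge w(i,h)+w(j,h)-w(h,h),\qquad h\in V\cup\{*\}. \tag{3.6}$$

**Chain constraints.** A *chain from* $v\in A\cup A'$ is a sequence $H=(h_1,\dots,h_r)$ of distinct nodes of $X$, with $1\le r\le q+1$, such that $h_1\in\Pi(v)$, consecutive nodes are linked, and $h_1,\dots,h_{r-1}$ are light. The chain is *terminal* if $r=q+1$ or $h_r$ is not light. Its *value* is the affine expression

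$$\operatorname{val}(v,H)=u_{vh_1}-\sum_{l=1}^{r-1}\bigl(u_{h_lh_l}-u_{h_lh_{l+1}}\bigr).$$

There are $q^{O(q)}$ chains from $v$, and every nonempty prefix of a chain is a chain.

Let $Z(v)$ consist of $*$ and the last nodes of the chains from $v$. Under an attack, let $R_v\subseteq Z(v)$ consist of $*$ and the last nodes of those chains from $v$ that lie entirely in $L$. Both sets depend on $v$ only through $\Pi(v)$.

Introduce a variable $\ell_a$ for every node $a$ that lies in $A\cup A'$ or on a chain, with the intended value above. For $h\in Z(v)\setminus\{*\}$ introduce a variable $p_{vh}$, with intended value $w(v,h)$ if $h\in R_v$ and $0$ otherwise. We use the abbreviations

$$p_{v*}=\ell_v,\qquad c_*=1,\qquad c_h=2\ell_h-x_h\quad(h\ne*).$$

Thus the intended value of $c_h$ is $w(h,h)$. For every $v\in A\cup A'$ and every chain $H=(h_1,\dots,h_r)$ from $v$, impose

$$p_{vh_r}\ge\operatorname{val}(v,H)-1+\ell_v+\ell_{h_r}, \tag{3.7}$$

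$$1-\ell_v\ge\operatorname{val}(v,H)\qquad\text{if }H\text{ is terminal}. \tag{3.8}$$

For $i\in A$ and $j\in A'$, define the following functions of the variables:

$$M_{ij}=\max_{h\in Z(i)\cap Z(j)}(p_{ih}+p_{jh}-c_h)^+,\qquad g_{ij}=1-\ell_i-\ell_j+M_{ij}.$$

Each pair belongs to exactly one block, so $g_{ij}=g_{ji}$ is defined for all pairs of distinct nodes. The choice $h=*$ shows that $g_{ij}\ge0$. The function $g_{ij}$ will take the place of the variable $u_{ij}$ in the objective.

**Pair constraints.** Call a pair of distinct nodes *primary* if its $u$-variable occurs in the value of a chain in some block. For every primary pair, impose its constraints (3.1) or (3.2).

Call the pairs $\{i,s\}$ and $\{s,j\}$ on the right sides of these constraints (3.2) *secondary*. A pair may be both primary and secondary. For every secondary pair impose

$$u_{ij}\ge g_{ij}. \tag{3.9}$$

This amounts to $1+|Z(i)\cap Z(j)|$ linear inequalities. Only primary and secondary pairs receive a $u$-variable.

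**Counting constraints.** It remains to bound $\sum_{i\in A,\,j\in A'}M_{ij}$ from above. Lemma 3.3 does not apply directly, since the maximizing $h$ varies with the pair. We color the port sets so that the lost nodes of each color share one port set, and then handle two colors at a time.

For a set of at most $n$ elements and an integer $\kappa$, Naor et al. (1995) construct in polynomial time $\kappa^{O(1)}\log n$ colorings with $\kappa^2$ colors such that every subset of size at most $\kappa$ is colored injectively by one of them. Let $\Phi$ be such a family for the port sets of the nodes in $A\cup A'$, with $\kappa=2^{q+1}$. By Lemma 3.2(c), for each attack we can fix $\varphi_B\in\Phi$ that is injective on the port sets of the lost nodes in $A\cup A'$.

A *slot* $e=(\varphi,\gamma,\gamma')$ consists of a coloring $\varphi\in\Phi$ and two colors, possibly equal, for which both of the sets

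$$A_e=\{i\in A:\varphi(\Pi(i))=\gamma\},\qquad A'_e=\{j\in A':\varphi(\Pi(j))=\gamma'\}$$

are nonempty. For each $\varphi$, the products $A_e\times A'_e$ partition $A\times A'$.

Call a list of at most $q$ distinct nodes of $X$ *admissible for* $v$ if each entry lies in $\Pi(v)$ or is linked to an earlier light entry. The empty list is admissible. There are at most $(1+q+q^3)^q$ admissible lists. Under any attack, $R_v\setminus\{*\}$ has at most $q$ nodes by Lemma 3.2(a). Ordering them by the length of their shortest chain inside $L$ gives an admissible list.

A *state* $\sigma$ is a family consisting of a set $Y$ with $*\in Y\subseteq X\cup\{*\}$ and zero or more pairwise disjoint nonempty subsets of $Y\setminus\{*\}$. A node $v$ *fits* $\sigma$ if $Y\setminus\{*\}$ is contained in a list admissible for $v$. The *states of a slot* $e$ are those that some node of $A_e\cup A'_e$ fits. Each node fits $q^{O(q)}$ states, and each of these has at most $q+1$ members.

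Under an attack $B$, call a slot *active* if its coloring is $\varphi_B$. In an active slot, all lost nodes of $A_e$ have the same port set, and hence the same set $R_v$. Denote this set by $R_e$, and put $R_e=\{*\}$ if $A_e$ has no lost node. Define $R'_e$ from $A'_e$ in the same way. Put

$$Y_e=R_e\cap R'_e,\qquad \sigma_e=\{T\cap Y_e:T\in\mathcal T\}\setminus\{\emptyset\}.$$

Each $C\in\sigma_e$ is the trace of exactly one $T\in\mathcal T$. The set $L\cup\{*\}$ has trace $Y_e$, and the other traces are pairwise disjoint and avoid $*$. Every lost node of the slot fits $\sigma_e$. If the slot has no lost node, then $Y_e=\{*\}$ and all its nodes fit $\sigma_e$. In either case $\sigma_e$ is a state of $e$.

Table 2 lists the remaining variables. There and below, $\sigma$ ranges over the states of $e$, $C$ ranges over the members of $\sigma$, and $Z_e$ is the union of the sets $Z(v)$ over $v\in A_e\cup A'_e$.

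| Variable | Range | Intended value (zero in all other cases) |
|---|---|---|
| $p^\varphi_{vh}$ | $v\in A\cup A'$, $h\in Z(v)$ | $p_{vh}$ if $\varphi=\varphi_B$ |
| $c^\varphi_h$ | $h\in\bigcup_v Z(v)$ | $c_h$ if $\varphi=\varphi_B$ |
| $\mu_{eh}$ | $h\in Z_e$ | $c_h$ if $e$ is active and $h\in R_e\setminus Y_e$ |
| $\mu'_{eh}$ | $h\in Z_e$ | $c_h$ if $e$ is active and $h\in R'_e\setminus Y_e$ |
| $\lambda_{e\sigma}$ | all $e,\sigma$ | $1$ if $e$ is active and $\sigma=\sigma_e$ |
| $b^v_{e\sigma C}$ | $v\in A_e\cup A'_e$ fits $\sigma$ | $1$ if $\lambda_{e\sigma}=1$ and $v$ lies in the member of $\mathcal T$ with trace $C$ |
| $y_{e\sigma C}$ | all $e,\sigma,C$ | the right side of (3.15) |

*Table 2: Counting variables of one block.*

If $v$ does not fit $\sigma$, the symbol $b^v_{e\sigma C}$ stands for the constant $0$. This agrees with the intended value in the table, because all lost nodes of an active slot fit $\sigma_e$. Impose

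$$p_{vh}=\sum_{\varphi}p^\varphi_{vh},\qquad c_h=\sum_\varphi c^\varphi_h, \tag{3.10}$$

and, for every slot $e$ with coloring $\varphi$,

$$0\le b^v_{e\sigma C}\le\lambda_{e\sigma}\qquad (v\text{ fits }\sigma), \tag{3.11}$$

$$p^\varphi_{ih}\le\mu_{eh}+\sum_{\sigma}\sum_{C\ni h}b^i_{e\sigma C}\qquad(i\in A_e,\ h\in Z(i)), \tag{3.12}$$

$$p^\varphi_{jh}\le\mu'_{eh}+\sum_{\sigma}\sum_{C\ni h}b^j_{e\sigma C}\qquad(j\in A'_e,\ h\in Z(j)), \tag{3.13}$$

$$c^\varphi_h\ge\mu_{eh}+\mu'_{eh}+\sum_\sigma\sum_{C\ni h}\lambda_{e\sigma}\qquad(h\in Z_e), \tag{3.14}$$

$$y_{e\sigma C}\ge\sum_{i\in A_e}\sum_{j\in A'_e}\bigl(b^i_{e\sigma C}+b^j_{e\sigma C}-\lambda_{e\sigma}\bigr)^+. \tag{3.15}$$

By (3.11), a term of (3.15) vanishes unless both of its nodes fit $\sigma$. We therefore express (3.15) by Lemma 3.3 applied to the fitting nodes only, with $\alpha_i=b^i_{e\sigma C}$ and $\beta_j=\lambda_{e\sigma}-b^j_{e\sigma C}$. If one side has no fitting node, (3.15) reads $y_{e\sigma C}\ge0$.

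The last constraint is

$$z\ge\sum_{(A,A',X)}\Bigl(|A||A'|-|A'|\sum_{i\in A}\ell_i-|A|\sum_{j\in A'}\ell_j+\sum_{e,\sigma,C}y_{e\sigma C}\Bigr). \tag{3.16}$$

**P4:** $x\in\Delta$; constraints (3.1)–(3.2) for the primary pairs; (3.9) for the secondary pairs; (3.7)–(3.8) and (3.10)–(3.15) for every block; and (3.16).

### 3.4. The Main Result

**Proposition 3.4.** *Let $G$ be a connected graph on $n\ge2$ nodes, given with a tree decomposition whose bags have at most $\omega$ nodes. Let $1\le k\le n$ and $t=\min\{k,\omega\}$. Then formulation **P4** is path-dominating, has size $(2t)^{O(t)}n\log^3n$, and can be constructed in time $(2t)^{O(t)}n^{O(1)}$.*

*Proof.* Part 1 shows that the intended values are feasible. Parts 2 and 3 show that every solution satisfies $z\ge\sum_{i<j}g_{ij}\ge f(x)$. Part 4 bounds the size.

**1. The intended values satisfy P4.** Fix an attack. Constraints (3.1)–(3.2) were checked in Proposition 3.1.

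*Chain constraints.* Let $H=(h_1,\dots,h_r)$ be a chain from $v$. Each subtracted term $u_{h_lh_l}-u_{h_lh_{l+1}}$ in its value is nonnegative. Together with repeated use of (2.1), this gives

$$\operatorname{val}(v,H)\le\operatorname{val}\bigl(v,(h_1,\dots,h_l)\bigr)\le u_{vh_l}\qquad(1\le l\le r). \tag{3.17}$$

Suppose that $H$ is terminal. If its value is at most $0$, then (3.8) holds. Otherwise, by (3.17), its value is $1$ and all its nodes lie in the component of $v$ in $G-B$. One of these nodes is not lost, by Lemma 3.2(a) if $r=q+1$ and by Lemma 3.2(b) if $h_r$ is not light. Hence $v$ is not lost, and (3.8) holds.

By (3.5) and (3.17), the right side of (3.7) is at most $w(v,h_r)$. This proves (3.7) unless $v$ and $h_r$ are both lost and $h_r\notin R_v$. In that case some node of $H$ is not lost. Let $h_l$ be the last such node, so that $l<r$. Then $u_{vh_l}=0$ and $u_{h_lh_l}-u_{h_lh_{l+1}}=1$. Hence $\operatorname{val}(v,H)\le-1$, and the right side of (3.7) is at most $0=p_{vh_r}$.

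*Secondary pairs.* We have $p_{vh}\le w(v,h)$ and $c_h=w(h,h)$. So (3.6) gives $M_{ij}\le w(i,j)$, and (3.5) gives (3.9).

*Counting constraints.* Constraints (3.10), (3.11) and (3.15) hold by definition, with the auxiliary variables supplied by Lemma 3.3. In an inactive slot, both sides of (3.12)–(3.14) are zero.

Let $e$ be active. Constraint (3.12) needs checking only when $p_{ih}>0$. Then $i$ is lost, $h\in R_i=R_e$, and $p_{ih}=w(i,h)$. If $h\in Y_e$, the double sum in (3.12) equals $w(i,h)$. If $h\notin Y_e$, then $\mu_{eh}=w(h,h)\ge w(i,h)$. The same argument gives (3.13).

The three terms on the right side of (3.14) equal $c_h$ when $h$ lies in $R_e\setminus Y_e$, in $R'_e\setminus Y_e$ and in $Y_e$, respectively, and vanish otherwise. These three sets are disjoint and $c_h\ge0$, so (3.14) holds.

*Objective.* Each pair $(i,j)\in A\times A'$ lies in exactly one active slot $e$. Its contribution to $\sum y_{e\sigma C}$ is the number of members of $\mathcal T$ that meet $Y_e$ and contain both $i$ and $j$. This number is at most $w(i,j)$. By (3.5), the right side of (3.16) is therefore at most $F_1(B)$.

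**2. Every solution satisfies $z\ge\sum_{i<j}g_{ij}$.** From now on the variables take arbitrary feasible values.

Fix a block, a pair $(i,j)\in A\times A'$, and $h\in Z(i)\cap Z(j)$. Let $E_{ij}$ be the set of slots $e$ with $(i,j)\in A_e\times A'_e$. It contains exactly one slot for each coloring. For each such slot, add (3.12) and (3.13) and subtract (3.14). The variables $\mu$ and $\mu'$ cancel. Summing over $E_{ij}$ and using (3.10), we obtain

$$p_{ih}+p_{jh}-c_h\le\sum_{e\in E_{ij}}\sum_\sigma\sum_{C\ni h}\bigl(b^i_{e\sigma C}+b^j_{e\sigma C}-\lambda_{e\sigma}\bigr)\le\sum_{e\in E_{ij}}\sum_{\sigma,C}\bigl(b^i_{e\sigma C}+b^j_{e\sigma C}-\lambda_{e\sigma}\bigr)^+.$$

The last expression is nonnegative and does not depend on $h$, so it is at least $M_{ij}$. Summing over the pairs of the block and applying (3.15) gives

$$\sum_{i\in A,\,j\in A'}M_{ij}\le\sum_{e,\sigma,C}y_{e\sigma C}.$$

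Now (3.16) yields $z\ge\sum_{i<j}g_{ij}$.

**3. Every solution satisfies $\sum_{i<j}g_{ij}\ge f(x)$.** We prove two statements for every path $P$ with distinct ends $i$ and $j$:

(I) if $\{i,j\}$ is primary, then $u_{ij}\ge1-x(P)$;

(II) $g_{ij}\ge1-x(P)$.

Since $g_{ij}\ge0$, statement (II) suffices. We use induction on the length of $P$. For each length we first prove (I) for all paths, and then (II).

*Statement (I).* If the pair is not separable, use (3.1). This includes all paths of length one. Otherwise $P$ has an interior node $s\in S_{ij}$, and the pairs $\{i,s\}$ and $\{s,j\}$ are secondary. By (3.9) and statement (II) for shorter paths,

$$u_{is}\ge1-x(P[i,s]),\qquad u_{sj}\ge1-x(P[s,j]).$$

The calculation (3.3) now gives (I).

*Statement (II).* Let $(A,A',X)$ be the block of the pair, with $i\in A$ and $j\in A'$. Let $h_1,\dots,h_\rho$ be the nodes of $X$ on $P$, in order from $i$ to $j$. Then $\rho\ge1$, $h_1\in\Pi(i)$, $h_\rho\in\Pi(j)$, and consecutive nodes are linked.

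Suppose that $(h_1,\dots,h_r)$ is a chain from $i$. Apply (I) to the subpaths $P[i,h_1]$ and $P[h_l,h_{l+1}]$, using $u_{ii}=1-x_i$ if $i=h_1$. This gives

$$\operatorname{val}\bigl(i,(h_1,\dots,h_r)\bigr)\ge1-x(P[i,h_1])-\sum_{l<r}\bigl(x(P[h_l,h_{l+1}])-x_{h_l}\bigr)=1-x(P[i,h_r]). \tag{3.18}$$

The symmetric bound holds for chains $(h_\rho,h_{\rho-1},\dots,h_r)$ from $j$.

Let $a$ be the largest index for which $(h_1,\dots,h_a)$ is a chain from $i$. Let $a'$ be the smallest index for which $(h_\rho,\dots,h_{a'})$ is a chain from $j$.

If $a'\le a$, then $h=h_a$ is the last node of a chain along $P$ from each end. In particular $h\in Z(i)\cap Z(j)$. By (3.7) and (3.18),

$$p_{ih}+p_{jh}-c_h\ge\ell_i+\ell_j-x(P[i,h])-x(P[h,j])+x_h=\ell_i+\ell_j-x(P).$$

Hence $g_{ij}\ge1-x(P)$.

If $a<a'$, then each of the two chains has a next node of $X$ along $P$ but cannot be extended to it. So both chains are terminal. The subpaths $P[i,h_a]$ and $P[h_{a'},j]$ are disjoint. By (3.8) and (3.18),

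$$\ell_i+\ell_j\le x(P[i,h_a])+x(P[h_{a'},j])\le x(P).$$

Since $M_{ij}\ge0$, we again have $g_{ij}\ge1-x(P)$. This completes the induction.

**4. Size and construction.** The sum of $|A\cup A'|$ over all blocks is $O(n\log n)$. Hence the chain constraints have total size $q^{O(q)}n\log n$, and the same bound holds for the number of primary pairs.

In the budget case, each primary pair has at most $k\le q$ constraints (3.1)–(3.2).

In the width case $k$ may be large, so we count differently. Let $G^+$ be obtained from $G$ by turning every bag into a clique. It has treewidth less than $q$, so its edges can be oriented with all out-degrees less than $q$. In particular $m<qn$. Each primary pair either consists of a node $v$ and one of its ports, or is an edge of $G^+$. Charge the pair to $v$ in the first case and to the tail of the edge in the second. A node $v$ is charged for $O(q\log n)$ pairs, each with at most $d(v)$ constraints. The total is $O(q^2n\log n)$.

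In both cases there are therefore $q^{O(q)}n\log n$ secondary pairs. Each needs $q^{O(q)}$ inequalities in (3.9), so all pair constraints together have size $q^{O(q)}n\log n$.

Within a block, a node belongs to at most $\kappa^2|\Phi|=2^{O(q)}\log n$ slots and fits $q^{O(q)}$ states in each. Every state of a slot is fitted by one of the slot's nodes. Each variable $b$ or $\lambda$ occurs in at most $q+1$ of the constraints (3.12)–(3.14). Thus (3.10)–(3.14) have size $q^{O(q)}|A\cup A'|\log n$.

The total number of inputs to the applications of Lemma 3.3 is at most the number of variables $b$. So the constraints (3.15) of a block have size $q^{O(q)}|A\cup A'|\log^2n$. Summing over the blocks and adding (3.16) gives total size $q^{O(q)}n\log^3n$, where $q\le3t$.

The blocks come from the construction in Lemma 3.2, and the sets $S_{ij}$ from maximum flow computations. Chains and states are enumerated directly, and the colorings and sorting networks come from the cited constructions. All this takes time $(2t)^{O(t)}n^{O(1)}$. ∎

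**Corollary 3.5.** *If the budget is fixed or the treewidth is bounded, every connected graph has a path-dominating system of size $O(n\log^3n)$. If $\min\{k,\operatorname{tw}(G)\}=o(\log n/\log\log n)$, size $n^{1+o(1)}$ suffices. Every path-dominating system has at least $n$ inequalities.*

*Proof.* The upper bounds follow from Proposition 3.4. The polytope $\Delta$ is the convex hull of the incidence vectors of attacks, so every path-dominating system projects onto $\Delta$. Setting any subset of the coordinates to zero gives $2^n$ distinct nonempty faces of $\Delta$. Their preimages are distinct faces of the system. A system with $r$ inequalities has at most $2^r$ nonempty faces, so $r\ge n$. ∎

One may also add to **P4** the single valid inequality $z\ge\sum(1-x_i-x_j)$, where the sum runs over the pairs that are not separable. The size bound is unchanged. On the example of Section 3.1, the ratio of the resulting bound to the path bound is then also at least $(k+1)(1-2k/n)$.

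## 4. Other Connectivity Measures

Veremyev et al. (2014b) and Pavlikov (2018) use the pair variables for two further objectives. To minimize the size of the largest component, one minimizes $\tau$ subject to

$$\tau\ge\sum_{j\in V}u_{ij}\qquad(i\in V).$$

To maximize the number of components, one maximizes $\sum_i\theta_i$ over binary $\theta$ subject to

$$\theta_i\le1-x_i,\qquad\theta_i+\theta_j\le2-u_{ij}\quad(i\ne j).$$

The proof of Proposition 3.1 shows that **P3** admits the true values of all pair variables and implies every inequality in (1.1). It can therefore replace (1.1) in both models. The resulting formulations are exact, have size $O(n\min\{m,kn\})$, and have relaxations at least as strong. Formulation **P4** controls only the sum over all pairs, and we claim no near-linear bound for these two objectives.

## 5. Conclusion

For pairwise connectivity, the full strength of the path relaxation is available at size $O(n\log^3n)$ whenever the budget is fixed or the treewidth is bounded. This improves the $O(nm)$ bound of Pavlikov (2018) and is within a factor $O(\log^3n)$ of the minimum. For arbitrary connected graphs and budgets, size $O(n\min\{m,kn\})$ suffices.

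These results are theoretical. The constants in **P4** are large, and we report no computational experiments. On sparse graphs in which both the budget and the treewidth are large, neither formulation improves on $O(nm)$ asymptotically. We do not know whether the dependence on $t$ in Proposition 3.4 can be made polynomial.
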